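# Nearly Horizon-Free Private Execution of a Shared Policy in Federated Multi-task Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In federated multi-task reinforcement learning, $N$ agents with private reward functions and a common transition kernel seek one policy for their average task. Keeping the rewards local during training does not protect them afterwards, because every action of the shared policy is evidence about them. We ask how many actions a federation can take in public while the entire reward function of each agent stays $(\varepsilon,\delta)$-differentially private.

For a loss of $\alpha$ per action on large state spaces, the answer is $\widetilde\Theta(\alpha^2\varepsilon^2N^2)$, provided that $N\ge\widetilde\Omega(H/(\alpha^2\varepsilon))$, where $H$ is the effective horizon. This number depends only polylogarithmically on the horizon and on the size of the state-action space. Long-term control therefore costs about as much privacy per action as a contextual bandit. The usual entropy-regularized optimal policy falls short by a factor of $H$ at every temperature. Our controller pools the plans of random committees of agents, in a way that turns stability on average into differential privacy. We also show that some dependence on the number of states is necessary for a horizon-free rate.

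## 1 Introduction

Federated multi-task reinforcement learning (RL) looks for one policy that serves many agents. In the formulation of Yang et al. (2023), the agents share a transition kernel, each holds a private reward function, and the objective is the value of the average reward. Their federated natural policy gradient method, FedNPG, solves this problem and its entropy-regularized version at rates that barely depend on the number of states and actions.

Rewards are private there in the sense that each stays with its owner. The learned policy can still reveal them. The regularized optimal policy determines the average reward up to potential shaping (Ng et al., 1999), so $N-1$ agents who see it can recover the remaining task. Adding noise before publishing the policy does not help on large state spaces: even without dynamics, a useful private policy on $S$ states requires about $\sqrt S$ agents (Bun et al., 2014; Steinke and Ullman, 2017).

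Often, however, the policy only has to be run. A patient sees a sequence of treatments, and the user of a language model sees a sequence of tokens. In a contextual bandit, one agent moves each average reward by at most $1/N$, and standard composition allows about $N^2$ accurate private actions. With effective horizon $H$, the same agent can move an action value by $H/N$, and the same argument allows only $N^2/H^2$. This raises the question:

> *How many actions can a federation take without revealing any agent's task, and must this number shrink with the horizon or the size of the state-action space?*

### 1.1 Our contributions

Consider $K$ episodes, which contain $n=KH$ actions in expectation.

- **A nearly horizon-free controller.** For every transition kernel, we construct a private controller whose loss per action is
$$\widetilde{\mathcal O}\left(\frac{\sqrt n}{N\varepsilon}+\sqrt{\frac{H}{N\varepsilon}}\right).$$
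The second term does not grow with the length of the deployment.
- **A matching lower bound.** The first term is unavoidable on large state spaces, so the controller is minimax optimal up to logarithmic factors whenever $K\ge N\varepsilon$. A guarantee with no dependence at all on the number of states must lose a further factor $\sqrt H$.
- **A separation from entropy regularization.** Sampling from the regularized optimal policy, the limit of regularized FedNPG, loses a factor $\sqrt H$ already with three states.

| Controller | Loss per action, up to logarithmic factors |
|---|---|
| Gaussian noise on the $S\times A$ reward table | $\sqrt{SA}/(N\varepsilon)$ |
| Exponential mechanism on $Q^\star$ at each step | $H\sqrt n/(N\varepsilon)$ |
| Entropy-regularized optimal policy (Proposition 1) | at least $\sqrt{Hn}/(N\varepsilon)$ |
| **Committee pooling (Theorem 1)** | $\sqrt n/(N\varepsilon)$ |
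| Any private controller (Theorem 2) | at least $\sqrt n/(N\varepsilon)$ |

*Table 1: Worst-case losses for $K\ge N\varepsilon$ and $S\ge4nA$, each capped at a constant. The first two rows are standard calibrations (Dwork and Roth, 2014) to a change of one agent's whole reward function.*

### 1.2 Related work

**Federated multi-task RL.** Zeng et al. (2021), Yang et al. (2023) and Zhu et al. (2024) study the convergence of policy optimization with heterogeneous rewards. They do not bound what the resulting behavior reveals.

**Privacy in sequential decision making.** Benvenuti et al. (2023) perturb reward tables before planning, with neighboring inputs that differ in one entry. Wang and Hegde (2019) protect rewards by adding functional noise in Q-learning. In private online RL, the protected unit is usually one user's episode (Vietri et al., 2020; He and Zhou, 2026). Closest to our question, Zhang et al. (2025) show that an action sampled from a KL-regularized policy is private in bandits and in one-step preference learning, and they handle repeated actions by composition.

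**Private prediction and aggregation.** Releasing predictions in place of a model was studied by Dwork and Feldman (2018) and Bassily et al. (2018), and for token sequences by Ginart et al. (2022). Our committees follow subsample-and-aggregate (Nissim et al., 2007). Our weights adapt FriendlyCore (Tsfadia et al., 2022), and the restart test is a form of the sparse vector technique (Dwork and Roth, 2014). The new point is the accounting. The usual analysis pays for an arbitrary change of one committee. Ours pays for the much smaller change caused by one member, averaged along that committee's own trajectories.

**Regularization of occupancy measures.** Entropy regularization of the state-action occupancy measure, and the stability it gives through strong convexity, are known from Peters et al. (2010) and Zimin and Neu (2013). Neu et al. (2017) compare it with regularization of the action distribution.

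**Notation.** We write $(x)_+=\max\{x,0\}$. The letters $c,C$ denote positive universal constants that may change between occurrences. The notations $\widetilde{\mathcal O},\widetilde\Omega,\widetilde\Theta$ hide powers of $\log(SANKH/\delta)$.

## 2 Model and backgrounds

### 2.1 Multi-task Markov decision processes

There are $S$ states, $A\ge2$ actions, a known transition kernel $P$, an initial distribution $\rho$, and a discount factor $\gamma\in(0,1)$. Put $H=1/(1-\gamma)$. Agent $u$ holds a reward function $r_u\in[0,1]^{S\times A}$. We call $(r_1,\dots,r_N)$ a *profile* and write $r=\frac1N\sum_ur_u$. The optimal value and action-value functions of $r$ are $V^\star$ and $Q^\star$.

An *episode* starts from $\rho$. After each action it ends with probability $1-\gamma$, and otherwise the state moves according to $P$. Its expected length is $H$, and the expected total reward of a policy is its discounted value.

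### 2.2 Private execution

A *controller* has access to the profile and chooses the actions in $K$ episodes. It may use randomness and the past. Its *transcript* lists all states and actions of these episodes. Two profiles are *neighbors* if they differ, arbitrarily, in one agent's reward function.

**Definition 1.** A controller is *$(\varepsilon,\delta)$-private* if its transcript laws under any two neighbors satisfy $\mathbb P(E)\le e^\varepsilon\mathbb P'(E)+\delta$ for every event $E$.

This is the central model of differential privacy: internal computations are hidden from the observer. The observer sees every transition but does not control it.

The *loss per action* is
$$\mathsf{Loss}=\frac1n\Big(KV^\star(\rho)-\mathbb E\sum r(s,a)\Big)=\frac1n\,\mathbb E\sum g(s,a),\qquad n=KH. \tag{1}$$
The sums run over all executed steps, and $g(s,a)=V^\star(s)-Q^\star(s,a)\in[0,H]$ is the *gap*. The second equality follows by telescoping the Bellman equation.

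### 2.3 Entropy regularization

The occupancy measure of a policy is $d(s,a)=(1-\gamma)\sum_t\gamma^t\,\mathbb P(s_t=s,a_t=a)$, computed without termination. The occupancy measures from a fixed initial state form a polytope, defined by nonnegativity and linear flow equations.

The usual regularized optimal policy $\pi_\tau^\star$ maximizes $\langle r,d\rangle$ plus $\tau$ times the conditional entropy of the action given the state. We will use the joint entropy $\mathcal H(d)=-\sum_{s,a}d(s,a)\log d(s,a)$.

## 3 Private execution by committee pooling

### 3.1 Algorithm design

With the joint entropy, changing one agent changes the law of an episode by at most $H/(N\tau)^2$ in KL divergence. This is the scaling we need. However, it is an average over the visited states, and differential privacy also requires control of rare events. Our controller obtains that control by comparing the plans of several committees as the episode unfolds.

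Set
$$\ell=\Big\lceil10\log\frac{SANKH}{\delta}\Big\rceil,\qquad J=\Big\lceil\frac{C_1\ell^{5/2}}{\varepsilon}\Big\rceil,\qquad m=\Big\lfloor\frac NJ\Big\rfloor,\qquad \zeta=\frac1{\sqrt{288\ell}},$$
$$\tau=C_2\,\ell^{5/2}\left(\frac{\sqrt{KH}}{N\varepsilon}+\sqrt{\frac H{N\varepsilon}}\right). \tag{2}$$
Here $C_1$ is a large universal constant, and $C_2$ is large in terms of $C_1$.

**Spelling actions.** We choose actions one bit at a time, so that no choice has very small probability. Write an *intended* action in binary, repeat each digit $8\ell+1$ times, and flip each copy independently with probability $1/4$. This gives a *word* of $B=(8\ell+1)\lceil\log_2A\rceil$ bits. The *executed* action is obtained by majority decoding, with a fixed default for invalid indices. By Hoeffding's inequality, it differs from the intended action with probability at most $Ae^{-\ell}\le1/(NH)$.

**Plans and reports.** Intended actions define an MDP whose transitions and rewards are averaged over decoding errors. Let $\mathcal D_x$ be its occupancy polytope from state $x$, and let $\tilde f$ be the averaged version of a reward function $f$. The *plan* of $f$ from $x$ is
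$$d_f=\arg\max_{d\in\mathcal D_x}\ \langle\tilde f,d\rangle+\tau\mathcal H(d),\qquad \pi_f(a\mid s)\propto d_f(s,a). \tag{3}$$

From now on, time $t=1,2,\dots$ counts bits. Suppose that the intended action at the current state is drawn from $\pi_f$. The *report* $p_f(t)$ is the conditional probability that bit $t$ equals one, given the earlier bits of the current word. It lies in $[1/4,3/4]$ and depends only on $f$, $x$ and the history. Drawing every bit with mean $p_f(t)$ executes the plan of $f$.

**Pooling.** Committee $j$ reports $p_j(t)$ for the average $r^j$ of its members' rewards. Define
$$D_{jk}(t)=\Big(\sum_{t'\le t}\big(p_j(t')-p_k(t')\big)^2\Big)^{1/2},\qquad w_j(t)=\bigg(\frac3J\sum_{k=1}^J\Big(1-\frac{D_{jk}(t)}\zeta\Big)_+-2\bigg)_+,$$
$$W(t)=\frac1J\sum_jw_j(t),\qquad \bar p(t)=\frac{\sum_jw_j(t)p_j(t)}{\sum_jw_j(t)}. \tag{4}$$
The weights lie in $[0,1]$ and are nonincreasing in $t$. A committee loses its weight as its reports drift away from the majority. When the average weight becomes small, the controller *restarts* by planning afresh.

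> **Algorithm 1: Committee pooling**
>
> 1. Draw $J$ disjoint committees of $m$ agents uniformly at random.
> 2. At the start of each episode, begin a *run*.
> 3. When a run begins, each committee computes its plan (3) from the current state, and time is reset. For $t=1,2,\dots$, until a restart or the end of the episode:
>    - Collect the reports and compute the weights in (4).
>    - Restart with probability $b_t$, where $b_t=1$ if $W(t)<1/2$, and $b_t=\big(1+e^{8\ell(W(t)-3/4)}\big)^{-1}$ otherwise. A restart discards the unfinished word and begins a new run.
>    - If there is no restart, draw a bit with mean $\bar p(t)$. If it completes a word, execute the decoded action.
> 4. At the $\ell$-th restart of an episode, begin no new run, and play a fixed action until the episode ends.

### 3.2 Theoretical guarantees

**Theorem 1 (Nearly horizon-free private execution, informal).** *For every kernel, Algorithm 1 is $(\varepsilon,\delta)$-private, and on every profile*
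$$\mathsf{Loss}\le\widetilde{\mathcal O}\left(\frac{\sqrt n}{N\varepsilon}+\sqrt{\frac H{N\varepsilon}}\right).$$

Appendix A contains the formal statement and its proof. No similarity between tasks is assumed, and neither is any mixing or coverage condition.

**Corollary 1 (Number of private actions).** *Let $\alpha\in(0,1)$ and $N\ge C\ell^7H/(\alpha^2\varepsilon)$. Algorithm 1 is private and has loss at most $\alpha$ whenever*
$$n\le\frac{\alpha^2\varepsilon^2N^2}{C\ell^7}.$$

The two terms of Theorem 1 have different origins.

- *Accumulated privacy loss.* One agent moves a committee's reward by $1/m$, and that committee has weight about $1/J$. The analysis keeps the product $1/(mJ)\approx1/N$, so forming committees costs only logarithms in the first term.
- *Agreement between committees.* Their rewards differ by about $1/\sqrt m$. The second term makes $\tau$ large enough for their plans to agree over a typical episode.

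## 4 Lower bounds

The next result applies to all controllers. Both results of this section are proved in Appendix B.

**Theorem 2 (Minimax lower bound).** *Let $h$ be an integer with $1\le h\le H/2$. Suppose that $\varepsilon\le\min\{1,\sqrt K/360\}$ and $\delta\le\varepsilon^2/n$. There are a kernel with at most $4nA^h$ states and an initial distribution such that every $(\varepsilon,\delta)$-private controller has, on some profile,*
$$\mathsf{Loss}\ge c\min\left\{1,\frac{\sqrt{nh}\,\log A}{N\varepsilon}\right\}.$$

With $h=1$, a sufficiently small loss $\alpha$ forces $n\le C\alpha^2\varepsilon^2N^2$, which matches Corollary 1. With $h=\lfloor H/2\rfloor$, the theorem rules out a horizon-free rate that is also independent of $S$.

The usual regularizer misses the optimal rate even on very small state spaces.

**Proposition 1 (Suboptimality of the entropy-regularized policy).** *Let $H\ge2$ and $\delta\le\varepsilon\le c$. There is an MDP with three states and two actions with the following property. For every $\tau>0$ at which sampling from $\pi_\tau^\star$ is $(\varepsilon,\delta)$-private, this controller has, on some profile,*
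$$\mathsf{Loss}\ge c\min\left\{1,\frac{\sqrt{Hn}}{N\varepsilon}\right\}.$$

## 5 Conclusions

A sufficiently large federation can take $\widetilde\Theta(\alpha^2\varepsilon^2N^2)$ actions at loss $\alpha$ while protecting every member's task. The horizon, the states and the actions enter this number only through logarithms.

Our bounds do not match for short deployments, $K\ll N\varepsilon$, and we do not know whether the second term of Theorem 1 is needed there. The privacy proof also assumes exact solutions of the concave programs (3), hidden internal messages, and transitions that follow the known kernel. Relaxing these assumptions remains open.

## References

- Abadi, M., et al. (2016). Deep learning with differential privacy. *CCS*.
- Bassily, R., Thakkar, O., and Thakurta, A. (2018). Model-agnostic private learning. *NeurIPS*.
- Benvenuti, A., Hawkins, C., Fallin, B., Chen, B., Bialy, B., Dennis, M., and Hale, M. (2023). Differentially private reward functions in policy synthesis for Markov decision processes. arXiv:2309.12476.
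- Bun, M., Ullman, J., and Vadhan, S. (2014). Fingerprinting codes and the price of approximate differential privacy. *STOC*.
- Dwork, C. and Feldman, V. (2018). Privacy-preserving prediction. *COLT*.
- Dwork, C. and Roth, A. (2014). *The Algorithmic Foundations of Differential Privacy*.
- Ginart, A., van der Maaten, L., Zou, J., and Guo, C. (2022). SubMix: Practical private prediction for large-scale language models. arXiv:2201.00971.
- He, Y. and Zhou, X. (2026). Towards differentially private reinforcement learning with general function approximation. arXiv:2605.07049.
- Neu, G., Jonsson, A., and Gómez, V. (2017). A unified view of entropy-regularized Markov decision processes. arXiv:1705.07798.
- Ng, A., Harada, D., and Russell, S. (1999). Policy invariance under reward transformations. *ICML*.
- Nissim, K., Raskhodnikova, S., and Smith, A. (2007). Smooth sensitivity and sampling in private data analysis. *STOC*.
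- Peters, J., Mülling, K., and Altun, Y. (2010). Relative entropy policy search. *AAAI*.
- Steinke, T. and Ullman, J. (2017). Tight lower bounds for differentially private selection. *FOCS*.
- Tsfadia, E., Cohen, E., Kaplan, H., Mansour, Y., and Stemmer, U. (2022). FriendlyCore: Practical differentially private aggregation. *ICML*.
- Vietri, G., Balle, B., Krishnamurthy, A., and Wu, Z. S. (2020). Private reinforcement learning with PAC and regret guarantees. *ICML*.
- Wang, B. and Hegde, N. (2019). Privacy-preserving Q-learning with functional noise in continuous spaces. *NeurIPS*.
- Yang, T., Cen, S., Wei, Y., Chen, Y., and Chi, Y. (2023). Federated natural policy gradient and actor critic methods for multi-task reinforcement learning. arXiv:2311.00201.
- Zeng, S., Anwar, M. A., Doan, T. T., Raychowdhury, A., and Romberg, J. (2021). A decentralized policy gradient approach to multi-task reinforcement learning. *UAI*.
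- Zhang, Y., Panaganti, K., Shi, L., Ziani, J., and Wierman, A. (2025). KL-regularization itself is differentially private in bandits and RLHF. arXiv:2505.18407.
- Zhu, F., Heath, R. W., and Mitra, A. (2024). Towards fast rates for federated and multi-task reinforcement learning. arXiv:2409.05291.
- Zimin, A. and Neu, G. (2013). Online learning in episodic Markovian decision processes by relative entropy policy search. *NeurIPS*.

## A Analysis of committee pooling

**Theorem 3 (Formal version of Theorem 1).** *Let $\varepsilon,\delta\in(0,1]$ and $N\ge2J$. With the parameters (2), Algorithm 1 is $(\varepsilon,\delta)$-private, even if its committee memberships, bits and restarts are published. On every profile,*
$$\mathsf{Loss}\le C\,\ell^{7/2}\left(\frac{\sqrt{KH}}{N\varepsilon}+\sqrt{\frac H{N\varepsilon}}\right). \tag{5}$$

If $N<2J$, the right side of (5) exceeds one for large $C$, and playing a fixed action meets the bound. Below we assume $N\ge2J$, so that $mJ\ge N/2$.

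The proof uses four lemmas, which are proved in Appendix C. Write $\mathbb E_f$ for expectation over an episode that follows the plan of $f$ from a fixed state $x$.

**Lemma 1 (Plans are stable and accurate).** *For all $x$ and all reward functions $f,f'$,*
$$\mathbb E_f\sum_t\big(p_f(t)-p_{f'}(t)\big)^2\le\frac{H\|f-f'\|_\infty^2}{2\tau^2}, \tag{6}$$
$$\mathbb E_f\sum g(s,a)\le H\big(\tau\log(SA)+2\|f-r\|_\infty+1/N\big). \tag{7}$$

For $p,q\in(0,1)$, let
$$M_\lambda(p,q)=\log\big(p^{1+\lambda}q^{-\lambda}+(1-p)^{1+\lambda}(1-q)^{-\lambda}\big).$$
This is the logarithm of the $\lambda$-th moment of the likelihood ratio of two coins.

**Lemma 2 (Moments of one coin).** *Let $\lambda\ge1$.*

1. *If $p,q\in[1/4,3/4]$, then $M_\lambda(p,q)\le8\lambda^2(p-q)^2$.*
2. *If the log-odds of $p$ and $q$ differ by at most $s\le1/\lambda$, then $M_\lambda(p,q)\le3\lambda^2s^2p$.*

The next lemma transfers expectations from one plan to a run. A *cutoff* is a stopping time $\sigma$ that is decided before bit $\sigma$ is drawn and is no later than the restart. If the episode ends first, $\sigma$ is the time after its last bit.

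**Lemma 3 (Change of measure).** *Consider a run with bit probabilities $q(t)\in[1/4,3/4]$ and any history-dependent restart rule. Suppose that a cutoff satisfies $\sum_{t<\sigma}(q(t)-p_f(t))^2\le18\zeta^2$ surely. Let $Y\ge0$ be determined by the history at $\sigma$. Let $F$ be a function of a complete episode such that $Y\le F$ for every completion of that history. Then*
$$\mathbb EY\le e^2\,\mathbb E_fF+e^{-\ell}(\mathbb EY^2)^{1/2}.$$

The last lemma is deterministic. Fix the history of a run, and replace committee $1$ by a committee $1'$. Primes denote the quantities (4) after this replacement. At a given time, call an index in $\{1,1',2,\dots,J\}$

- *live* if it has positive weight before or after the replacement;
- *close* if its distance $D(t)$ to some live index, possibly itself, is less than $\zeta$.

An index that is live or close was so at all earlier times of the run. Put
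$$X_t=\min\{1,D_{11'}(t)/\zeta\}\cdot\mathbf 1\{1\text{ or }1'\text{ is close at time }t\},\qquad X=\max_tX_t.$$

**Lemma 4 (Sensitivity of pooling).**

1. *Any two indices that are live at time $t$ are within distance $2\zeta$ at that time.*
2. *Let $p_i$ be a report sequence and $\kappa>0$. Suppose that at every $t\in\mathcal T$ we have $W(t)\ge1/2$, and $D_{ik}(t)\le\kappa\zeta$ whenever $w_k(t)>0$. Then $\sum_{t\in\mathcal T}(\bar p(t)-p_i(t))^2\le2\kappa^2\zeta^2$.*
3. *We have $|W(t)-W'(t)|\le6X_t/J$, and*
$$\sum_{t:\ W(t),W'(t)\ge1/2}\big(\bar p(t)-\bar p'(t)\big)^2\le(56\zeta X/J)^2.$$

### A.1 Analysis of privacy

Fix the committees and two neighboring profiles. We may assume that the differing agent belongs to committee $1$, since an unassigned agent has no effect. Then $\|r^1-r^{1'}\|_\infty\le1/m$. Include bits and restarts in the transcript, so that the reports under both profiles are functions of the history. There are at most $K\ell$ runs.

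**Step 1: removing exceptional times.** Call a time $t$ of a run *exceptional* if
$$\min\{W(t),W'(t)\}<1/2\qquad\text{or}\qquad\sum_{t'<t}b_{t'}>2\ell.$$
For the analysis, force both processes to restart at exceptional times. Let $\mathbb Q$ and $\mathbb Q'$ be the modified laws.

In the first case, Lemma 4 gives $W(t),W'(t)\le5/8$. Each original process then restarts with probability at least $1-e^{-\ell}$ anyway.

At nonexceptional times, the log-odds of $b_t$ and $b_t'$ differ by at most
$$s_t=48\ell X_t/J\le1/\lambda,\qquad\text{where }\lambda=3\ell/\varepsilon. \tag{8}$$
In particular, $b_t'\ge b_t/2$. Under either profile, the indicator that the run reaches time $t$, multiplied by $\exp(\frac12\sum_{t'<t}b_{t'})$, is therefore a supermartingale until the first exceptional time. So the second case occurs in a run with probability at most $e^{-\ell}$.

Each modification thus changes the law by at most $2K\ell e^{-\ell}$ in total variation.

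**Step 2: bounding the influence of one agent.** Condition on the past at the start of a run. For $i\in\{1,1'\}$, let $\sigma_i$ be the first time at which $i$ is not close or the run restarts. Before $\sigma_i$, index $i$ is within $3\zeta$ of every live index. By Lemma 4,
$$\sum_{t<\sigma_i}\big(\bar p(t)-p_i(t)\big)^2\le18\zeta^2.$$

Let $Y_i$ be the largest value of $\min\{1,D_{11'}(t)^2/\zeta^2\}$ over the times of the run at which $i$ is close, or zero if there are none. Then $X^2\le Y_1+Y_{1'}$. Apply Lemma 3 with $f=r^i$ and $F=\zeta^{-2}\sum_t(p_1(t)-p_{1'}(t))^2$. By (6),
$$\mathbb E_{\mathbb Q}X^2\le\frac{e^2H}{m^2\tau^2\zeta^2}+2e^{-\ell}. \tag{9}$$

**Step 3: bounding the cost of a run.** Define
$$\Xi=\sum_{t\text{ nonexceptional}}3\lambda^2s_t^2b_t+\sum_{t:\text{ a bit is drawn}}8\lambda^2\big(\bar p(t)-\bar p'(t)\big)^2.$$
By (8) and Lemma 4,
$$\Xi\le\frac{C\ell^4}{\varepsilon^2J^2}\Big(X^2+\sum_{t\text{ nonexceptional}}b_tX_t^2\Big).$$
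The last sum is at most $2\ell+1$. Hence $\Xi\le1$ surely when $C_1$ is large.

The expectation of that sum is at most $\mathbb E_{\mathbb Q}X^2$. Indeed, $X_t$ is known before the restart coin at time $t$ is tossed, and a run restarts at most once. Using (9) and then (2), we obtain
$$\mathbb E_{\mathbb Q}[\Xi\mid\text{past}]\le\frac{C\ell^5H}{\varepsilon^2N^2\tau^2}+e^{-\ell}\le\frac1{2K} \tag{10}$$
when $C_2$ is large.

**Step 4: summing over runs.** We use the moment method of Abadi et al. (2016). Let $\Xi_{\rm tot}$ be the sum of $\Xi$ over all runs. Since $e^x\le1+2x$ on $[0,1]$, (10) gives
$$\mathbb E_{\mathbb Q}e^{\Xi_{\rm tot}}\le(1+1/K)^{K\ell}\le e^\ell.$$
Thus $\Xi_{\rm tot}\le2\ell$ except with probability $e^{-\ell}$.

Let $\mathcal L=\log(d\mathbb Q/d\mathbb Q')$. Transitions, terminations and forced restarts contribute nothing to $\mathcal L$. By Lemma 2, the partial sums of $\lambda\mathcal L-\Xi_{\rm tot}$ exponentiate to a supermartingale. Thus $\lambda\mathcal L\le\Xi_{\rm tot}+\ell$ except with probability $e^{-\ell}$.

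It follows that $\mathbb Q(\mathcal L>\varepsilon)\le2e^{-\ell}$, and so $\mathbb Q(E)\le e^\varepsilon\mathbb Q'(E)+2e^{-\ell}$ for every event $E$. Undoing Step 1 raises the additive term to at most
$$2e^{-\ell}+2(1+e)K\ell e^{-\ell}\le\delta.$$
This proves privacy.

### A.2 Analysis of accuracy

**Step 1: committees are representative.** Hoeffding's inequality holds for sampling without replacement. With probability at least $1-2JSAe^{-2\ell}\ge1-1/N$, it gives
$$\max_j\|r^j-r\|_\infty\le\sqrt{\ell/m}. \tag{11}$$
The complementary event contributes at most $1/N$ to the loss. Fix committees that satisfy (11), and condition on the past at the start of a run. Note that $\sqrt{\ell/m}$ and $1/N$ are both at most $\tau$.

**Step 2: bounding the gaps in a run.** Let $\sigma_j$ be the first time at which $w_j=0$ or the run restarts. Let $Y_j$ be the sum of the gaps of the actions executed before $\sigma_j$. Whenever a bit is drawn, at least $J/2$ weights are positive. The total gap of the run is therefore at most $\frac2J\sum_jY_j$.

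Lemma 4, with $1'=1$, gives $\sum_{t<\sigma_j}(\bar p(t)-p_j(t))^2\le8\zeta^2$. Also $Y_j$ is at most $H$ times the remaining length of the episode, so $\mathbb EY_j^2\le2H^4$. Apply Lemma 3 with $f=r^j$, and with $F$ equal to the total gap of the completed episode. By (7) and (11), the expected total gap of the run is at most
$$2e^2H\big(\tau\log(SA)+3\tau\big)+2\sqrt2\,H^2e^{-\ell}\le CH\tau\ell. \tag{12}$$

**Step 3: bounding the restart probability.** Let $p_0$ be the reports of the true average reward $r$, and put $G(t)=\frac1J\sum_jD_{j0}(t)^2$.

While $G(t)\le(\zeta/48)^2$, the triangle inequality and Jensen's inequality show that the average of $D_{jk}(t)$ over all pairs is at most $\zeta/24$. Then (4) gives $W(t)\ge7/8$, and so $b_t\le e^{-\ell}$. A run lasts at most $BH$ time steps in expectation. The probability of a restart at such a time is therefore at most $BHe^{-\ell}\le1/4$.

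Let $\sigma$ be the first time at which $G$ exceeds $(\zeta/48)^2$ or the run restarts. By Jensen's inequality,
$$\sum_{t<\sigma}\big(\bar p(t)-p_0(t)\big)^2\le\tfrac87(\zeta/48)^2.$$
Apply Lemma 3 with $f=r$. Take $Y$ to be the indicator that $G$ crosses its threshold during the run, and $F$ to be $(48/\zeta)^2$ times the final value of $G$ in the completed episode. By (6) and (11), the crossing probability is at most
$$e^2\,\frac{48^2}{\zeta^2}\cdot\frac{H\ell}{2m\tau^2}+e^{-\ell}\le\frac{C\ell^2JH}{N\tau^2}+e^{-\ell}\le\frac14$$
when $C_2$ is large in terms of $C_1$. Every run therefore restarts with conditional probability at most $1/2$.

**Step 4: summing up.** An episode contains at most two runs in expectation. It reaches the fixed action with probability at most $2^{-\ell}\le1/N$, and its expected remaining gap is then at most $H$. Combining these facts with (1) and (12) gives $\mathsf{Loss}\le C\tau\ell$, which is (5). ∎

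## B Analysis of the lower bounds

### B.1 Proof of Theorem 2

We adapt the fingerprinting argument of Steinke and Ullman (2017), which uses a Beta prior, to visit counts.

**Step 1: the instance.** Take $M=\lceil n/h\rceil$ complete $A$-ary trees of depth $h$, in which an action selects a child. Each tree has $k=A^h$ leaves. Each leaf is the first state of a *corridor* of $h$ states, which is traversed regardless of the actions. A corridor leads to a uniformly random root, and $\rho$ is uniform on the roots. There are at most $2Mhk\le4nA^h$ states.

Fix $N_0\le N$. Agent $u\le N_0$ has reward $x_u(i,y)\in\{0,1\}$ throughout corridor $y$ of tree $i$. All other rewards are zero. Put $\bar x=N_0^{-1}\sum_{u\le N_0}x_u$.

Let $Y(i,y)$ count the steps spent in corridor $(i,y)$, and put $T_i=\sum_yY(i,y)$ and $T=\sum_iT_i$. The law of $(T_i)$ depends on neither the controller nor the profile. Since $\gamma^h\ge1-h/H\ge1/2$,
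$$\mathbb ET=\frac{n\gamma^h}{1+\gamma^h}\ge\frac n3,\qquad \mathbb ET^2\le2n^2,\qquad \mathbb E\sum_iT_i^2\le h\,\mathbb ET+\frac{\mathbb ET^2}M\le3hn. \tag{13}$$
The second bound holds because $T$ is at most a sum of $K$ independent geometric lengths of mean $H$. The third holds because a corridor visit lasts at most $h$ steps, and distinct visits use independent uniform trees.

**Step 2: accuracy forces correlation.** Let $\beta=\log_3(k+1)\ge1$. Draw each $\theta(i,y)$ independently from $\mathrm{Beta}(1,\beta)$, whose mean is $\mu=1/(1+\beta)\le1/2$. Given $\theta$, draw all $x_u(i,y)$ independently with mean $\theta(i,y)$.

The variable $1-\theta(i,y)$ is distributed as $U^{1/\beta}$ for uniform $U$. Two applications of Jensen's inequality give
$$\mathbb E\max_y\bar x(i,y)\ge\mathbb E\max_y\theta(i,y)\ge1-(k+1)^{-1/\beta}=\tfrac23.$$

Suppose that $\mathsf{Loss}\le N_0/(36N)$ on all these profiles. An optimal policy selects the best corridor of each tree, so
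$$\mathbb E\langle Y,\bar x-\mu\mathbf 1\rangle\ge\Big(\frac23-\frac12\Big)\mathbb ET-\frac n{36}\ge\frac n{36}.$$
The transcript depends on $\theta$ only through the profile, and $\mathbb E[\theta\mid x]=(\mathbf 1+N_0\bar x)/(1+\beta+N_0)$. Writing $Z_u=\langle Y,x_u-\theta\rangle$, we obtain
$$\frac1{N_0}\sum_u\mathbb EZ_u=\frac{1+\beta}{1+\beta+N_0}\,\mathbb E\langle Y,\bar x-\mu\mathbf 1\rangle\ge\frac{1+\beta}{1+\beta+N_0}\cdot\frac n{36}. \tag{14}$$

**Step 3: privacy limits correlation.** Let $Y'$ be the counts when the controller receives an independent resample of $x_u$ given $\theta$. Put $Z_u'=\langle Y',x_u-\theta\rangle$. Conditional independence and (13) give $\mathbb EZ_u'=0$ and $\mathbb E(Z_u')^2\le3hn/4$.

For fixed neighbors, privacy implies $|\mathbb P-\mathbb P'|\le(e^\varepsilon-1)\mathbb P'+\nu$, where
$$\nu=(\mathbb P-e^\varepsilon\mathbb P')_++(e^{-\varepsilon}\mathbb P'-\mathbb P)_+.$$
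The measure $\nu$ has mass at most $2\delta$ and is dominated by $\mathbb P+\mathbb P'$. Since $|Z_u|\le T$, the Cauchy–Schwarz inequality yields
$$\mathbb EZ_u\le2\varepsilon\sqrt{3hn/4}+\sqrt{2\delta\cdot4n^2}\le5\varepsilon\sqrt{hn}. \tag{15}$$

**Step 4: choosing $N_0$.** By (14) and (15),
$$\frac{1+\beta}{1+\beta+N_0}\le180\,\varepsilon\sqrt{h/n}\le\frac12.$$
This requires
$$N_0\ge N_\star:=\frac{(1+\beta)\sqrt{n/h}}{360\,\varepsilon}\ge2.$$
The supposition of Step 2 therefore fails for $N_0=\min\{N,\lceil N_\star\rceil-1\}$. Some profile has loss at least $\frac1{36}\min\{1,N_\star/(2N)\}$. The theorem follows because $\beta\ge h\log A/\log3$. ∎

### B.2 Proof of Proposition 1

From the initial state, action $a\in\{0,1\}$ leads to an absorbing state labeled $a$. Compare the zero profile with the profile in which one agent has reward $1$ in state $1$. The log-odds of the first action under $\pi^\star_\tau$ are $0$ and $z=\gamma H/(N\tau)$, respectively.

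By the standard binomial estimate, the laws of the $K$ first actions are at total variation distance at least $c\min\{1,z\sqrt K\}$. Privacy bounds this distance by $e^\varepsilon-1+\delta\le3\varepsilon$. For sufficiently small $\varepsilon$, it follows that
$$\tau\ge\frac{cH\sqrt K}{N\varepsilon}=\frac{c\sqrt{Hn}}{N\varepsilon}.$$

Now give every agent reward $\min\{1,\tau\}$ for action $1$ in both absorbing states, and zero otherwise. In those states, $\pi_\tau^\star$ chooses action $0$ with probability at least $1/(1+e)$. Its loss is at least $\gamma\min\{1,\tau\}/(1+e)$. ∎

## C Proof of key lemmas

### C.1 Proof of Lemma 1

Restrict attention to the states reachable from $x$. The uniform policy has positive occupancy on all remaining pairs. Since $-z\log z$ has infinite slope at zero, $d_f$ is also positive on these pairs. First-order optimality gives
$$\langle\tilde f-\tau\log d_f,\ d-d_f\rangle=0\qquad\text{for all }d\in\mathcal D_x.$$

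Let $\Sigma=\mathsf{KL}(d_f\|d_{f'})+\mathsf{KL}(d_{f'}\|d_f)$. Adding the conditions for $f$ and $f'$ and using Pinsker's inequality, we obtain
$$\tau\Sigma=\langle\tilde f-\tilde f',d_f-d_{f'}\rangle\le\|f-f'\|_\infty\sqrt\Sigma.$$
Thus $\Sigma\le\|f-f'\|_\infty^2/\tau^2$.

The divergence between two coins is at least twice the squared difference of their means. Apply this to the bits of a word, and then use the chain rule and data processing. Since state $s$ is visited $Hd_f(s)$ times in expectation,
$$2\,\mathbb E_f\sum_t\big(p_f(t)-p_{f'}(t)\big)^2\le H\sum_sd_f(s)\,\mathsf{KL}\big(\pi_f(\cdot|s)\,\|\,\pi_{f'}(\cdot|s)\big)\le H\,\mathsf{KL}(d_f\|d_{f'}).$$
This proves (6).

For (7), always intending an optimal action gives expected gap at most $H\cdot(NH)^{-1}$ per step, and hence at most $H/N$ per episode. Compare the occupancy of this policy with $d_f$ in (3), using $0\le\mathcal H\le\log(SA)$ and $\|\tilde f-\tilde r\|_\infty\le\|f-r\|_\infty$. ∎

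### C.2 Proof of Lemma 2

Let $u,v$ be the log-odds of $p,q$, and let $\psi(z)=\log(1+e^z)$. Taylor expansion at $u$ gives
$$M_\lambda(p,q)=\psi\big(u+\lambda(u-v)\big)-(1+\lambda)\psi(u)+\lambda\psi(v)\le\lambda^2(u-v)^2\sup_{|z-u|\le\lambda|u-v|}\psi''(z).$$
For the first claim, use $\psi''\le1/4$ and $|u-v|\le\frac{16}3|p-q|$. For the second, use $\psi''(z)\le\psi'(z)\le e^{|z-u|}p$. ∎

### C.3 Proof of Lemma 3

Complete the episode from the cutoff by drawing all remaining bits with mean $p_f(t)$, ignoring any restart. This leaves the law of $Y$ unchanged.

Compare this process with one that uses $p_f(t)$ from the beginning and tosses the same auxiliary restart coins. The episode of the second process follows the plan of $f$. Let $L$ be the likelihood ratio of the first process to the second. Only bits before the cutoff contribute to $L$, so Lemma 2 gives
$$\mathbb EL^{2\ell}\le\exp\big(8(2\ell)^2\cdot18\zeta^2\big)=e^{2\ell}.$$
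Hence $\mathbb P(L>e^2)\le e^{-2\ell}$.

The event $L\le e^2$ contributes at most $e^2\mathbb E_fF$ to $\mathbb EY$. By the Cauchy–Schwarz inequality, its complement contributes at most $e^{-\ell}(\mathbb EY^2)^{1/2}$. ∎

### C.4 Proof of Lemma 4

**Claim 1.** A live index is within distance $\zeta$ of more than $2J/3-1$ members of $\{2,\dots,J\}$. Two such sets intersect because $J\ge3$. The triangle inequality gives the claim.

**Claim 2.** By Jensen's inequality,
$$\sum_{t\in\mathcal T}\big(\bar p(t)-p_i(t)\big)^2\le\frac2J\sum_k\ \sum_{t\in\mathcal T:\ w_k(t)>0}\big(p_k(t)-p_i(t)\big)^2.$$
Each inner sum is bounded by $D_{ik}(t)^2$ at its last time $t$, and hence by $\kappa^2\zeta^2$.

**Claim 3.** Suppose that neither $1$ nor $1'$ is close. Then both have weight zero, and neither contributes to the weight of any live index. All weights therefore agree before and after the replacement.

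In every case, the triangle inequality and (4) now give
$$|w_1-w_{1'}'|\le3X_t,\qquad |w_j-w_j'|\le3X_t/J\quad(j\ge2).$$
This proves the bound on $|W-W'|$.

Consider the times at which $W,W'\ge1/2$. Subtracting the defining equations of the two weighted means gives
$$\begin{aligned}
JW(\bar p-\bar p')={}&\min\{w_1,w'_{1'}\}\,(p_1-p_{1'})\\
&+(w_1-w'_{1'})_+(p_1-\bar p')-(w'_{1'}-w_1)_+(p_{1'}-\bar p')\\
&+\sum_{j\ge2}(w_j-w_j')(p_j-\bar p').
\end{aligned}$$
We bound the Euclidean norm of each line over these times.

The first line is nonzero only while both $1$ and $1'$ are live. At such times, Claim 1 gives $D_{11'}\le2\zeta$, and therefore $D_{11'}\le2\zeta X$. Its norm is at most $2\zeta X$.

In the other lines, a difference $p_i-\bar p'$ has a nonzero coefficient only while $i$ is live. By Claims 1 and 2, its norm over those times is at most $\sqrt8\,\zeta$. The second and third lines thus have norms at most $6\sqrt8\,\zeta X$ and $3\sqrt8\,\zeta X$.

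The three bounds sum to at most $28\zeta X$. Dividing by $JW\ge J/2$ completes the proof. ∎
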